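\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Lip}{\mathrm{Lip}}

\title[From mixed policies to relaxed controls]{From Discrete-Time Mixed Policies
to Continuous-Time Relaxed Controls by a One-Step Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reinforcement learning (RL) randomizes decisions by drawing an action from a mixed
policy at each point of a time grid. Stochastic control does so by averaging the
coefficients of the state equation against a relaxed control. Carmona and Lauri\`ere
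proved that when the volatility is not controlled, the first model converges strongly
to the second at rate $1/2$, uniformly over the grid. In this note, we give a short
proof of their theorem, with an explicit constant. We show that a quadratic function
of the current error and of the largest error so far satisfies a one-step recursion.
The argument needs no intermediate scheme, no Euler--Maruyama error estimate and no
appeal to a martingale maximal inequality. We also extend it to higher moments,
time-dependent coefficients and unbounded drifts.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

An agent who learns by trial and error must sometimes try actions which do not look
best. In Reinforcement Learning (RL), this is commonly achieved with \emph{mixed
policies}: time is discrete, and each action is drawn at random from a distribution
which depends on the current state. See for example the book of Sutton and
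Barto~\cite{SuttonBarto}. Control theory in continuous time has its own form of
randomization, the \emph{relaxed controls}, which were introduced to secure the
existence of optima; see El Karoui, Huu Nguyen and Jeanblanc-Picqu\'e~\cite{ElKaroui}.
There, no action is ever drawn, and the drift is replaced by its average. Since Wang,
Zariphopoulou and Zhou~\cite{WZZ} proposed relaxed controls as a model of exploration,
it has become important to know whether sampling and averaging produce nearby
trajectories.

Carmona and Lauri\`ere~\cite[Section 5]{CL} proved that they do if the action enters
only the drift: on a grid with $N$ steps, the largest gap between the two states is
$O(N^{-1/2})$ in $L^2$. They insert a third process between the two, the
Euler--Maruyama scheme of the relaxed equation. On one side of it, they quote the
strong convergence theorem for that scheme, for which see~\cite{KloedenPlaten}. On the
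other, they split the error into four sums, apply Doob's inequality to two martingales,
and conclude with Gronwall's lemma. Przyby{\l}owicz and Sobieraj~\cite{PS} had used
the same intermediate process for drifts estimated from $m$ samples per step, obtaining
a terminal error $O(N^{-1/2}+m^{-1/2})$. Jia, Ouyang and Zhang~\cite{JOZ} study a
neighboring model, in which the state moves in continuous time between the draws. They
allow for unbounded drifts, and derive pathwise rates from concentration inequalities
in Orlicz norms. For limits in law when the volatility is controlled, we refer
to~\cite{BenderThuan,JOZ,Kotlov}.

Our objective is to prove the theorem of~\cite{CL} by looking at a single time step.
We compare the two states directly, and the sampled action appears only twice. It drops
out of the conditional mean of the step because it is unbiased, and it adds only
$O(N^{-2})$ to the mean square because the drift is bounded. What normally prevents
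such an argument from being complete is the maximum inside the expectation. Even a
direct adaptation of the textbook Euler--Maruyama proof handles it by summing over
time, isolating martingales, and calling on a maximal inequality and on Gronwall's
lemma. We instead carry the record value of the error along with the error itself, at
the cost of one use of the parallelogram law. Besides the existence of a square
integrable relaxed state, all we take from stochastic calculus is that It\^o integrals
are conditionally centered and satisfy the It\^o isometry.

Both ingredients have a history. Deducing a global error from the mean and the mean
square of one step is the idea of Milstein's fundamental
theorem~\cite[Chapter 1]{MilsteinTretyakov}, whose basic form has the maximum outside
the expectation. Treating a maximum through a function of the position and of the
running maximum is Burkholder's method~\cite{Burkholder}. Lemma~\ref{le:record} below
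is a one-step, vector-valued form of the pathwise Doob inequality of Acciaio,
Beiglb\"ock, Penkner, Schachermayer and Temme~\cite{ABPST}, and Dedecker and
Rio~\cite{DedeckerRio}, following Garsia, used a scalar inequality of this kind for
sequences which are not martingales. Our contribution is the combination of these
ideas. None of these results is assumed in what follows.

Here is the plan. Section~\ref{se:models} describes the two models, and
Section~\ref{se:record} contains the deterministic lemma. The theorem is stated and
proved in Section~\ref{se:main}. Finally, Section~\ref{se:discussion}, which the
theorem does not depend on, weakens the assumptions and locates the point where a
controlled volatility defeats the argument.

\section{\textbf{Relaxed Controls and Mixed Policies}}
\label{se:models}

We fix a finite horizon $T$, a filtration $(\cF_t)_{t\ge0}$ satisfying the usual
conditions, a $d$-dimensional $(\cF_t)$-Brownian motion $W$, and a square integrable
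$\cF_0$-measurable initial state $X_0$. The model consists of 1) an action space $A$,
which is a complete separable metric space, 2) a drift $b:\RR^d\times A\to\RR^d$,
3) a volatility $\sigma:\RR^d\to\RR^{d\times d}$, and 4) a policy
$\pi:\RR^d\to\cP(A)$. Vectors carry the Euclidean norm and matrices the Frobenius
norm. Until Section~\ref{se:discussion}, we assume as in~\cite[Section 5]{CL} that $b$
is bounded and that $b$, $\sigma$ and $\pi$ are Lipschitz.

No distance on $\cP(A)$ is specified in~\cite{CL}. We use the bounded Lipschitz
distance, namely the supremum of $\int\varphi\,d(\mu-\nu)$ over the $1$-Lipschitz
functions $\varphi:A\to[-1,1]$. It is dominated by the total variation norm and by the
Wasserstein distances, so each of these readings of the assumption is covered.

\subsection{The Relaxed State in Continuous Time}
The \emph{relaxed state} is defined by
\begin{equation}
\label{fo:relaxed}
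X_t=X_0+\int_0^t\bar b(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s,
\qquad\text{where}\quad \bar b(x)=\int_A b(x,a)\,\pi(x)(da).
\end{equation}
Changing $x$ into $y$ first in $b$ and then in $\pi$, and testing against unit vectors,
we get
\begin{equation}
\label{fo:lip}
|\bar b(x)-\bar b(y)|\le
\bigl(\|b\|_{\Lip}+\max(\|b\|_\infty,\|b\|_{\Lip})\,\|\pi\|_{\Lip}\bigr)|x-y|.
\end{equation}
So the coefficients of \eqref{fo:relaxed} are Lipschitz. By It\^o's existence theorem,
the equation has a unique continuous adapted solution, and
$\sup_{t\le T}\EE|X_t|^2<\infty$; see~\cite[Section 2.3]{Mao}.

\subsection{The Sampled State in Discrete Time}
Given an integer $N\ge1$, we set $h=T/N$ and $t_n=nh$. The \emph{sampled state} starts
from $\hat X_0=X_0$ and evolves according to
\begin{equation}
\label{fo:sampled}
\hat X_{t_{n+1}}=\hat X_{t_n}+h\,b(\hat X_{t_n},\hat a_n)
+\sigma(\hat X_{t_n})\,(W_{t_{n+1}}-W_{t_n}).
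\end{equation}
The action $\hat a_n$ is a fresh draw from the policy: it is
$\cF_{t_{n+1}}$-measurable, and its conditional law given $\cF_{t_n}$ is
$\pi(\hat X_{t_n})$. In the usual implementation, $\hat a_n$ is a function of
$\hat X_{t_n}$ and of an independent uniform variable, which is added to the filtration
at time $t_{n+1}$. The filtration then depends on $N$, but the law of $X$ does not.
In the proof of the theorem, the law of the draw is used only through
\begin{equation}
\label{fo:unbiased}
\EE\bigl[b(\hat X_{t_n},\hat a_n)\,\big|\,\cF_{t_n}\bigr]=\bar b(\hat X_{t_n}).
\end{equation}

\section{\textbf{A Deterministic Warm-Up: Keeping Track of Records}}
\label{se:record}

Consider vectors $e_0=0,e_1,\dots,e_N$ in $\RR^d$, with increments
$\delta_n=e_{n+1}-e_n$. The \emph{record} $z_n$ is the vector of largest norm among
$e_0,\dots,e_n$, the earliest one in case of a tie. We denote by $w_n=2e_n-z_n$ its
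reflection through the current position, and we set
\begin{equation}
\label{fo:V}
V_n=|z_n|^2+|w_n|^2=2|e_n|^2+2|e_n-z_n|^2,
\end{equation}
the two expressions being equal by the parallelogram law. Thus $V_0=0$, and $V_n$
dominates each of $\max_{m\le n}|e_m|^2$, $|w_n|^2$ and $2|e_n|^2$.

\begin{lemma}
\label{le:record}
For $0\le n<N$,
\[
V_{n+1}\le|z_n|^2+|w_n+2\delta_n|^2=V_n+4\,w_n\cdot\delta_n+4|\delta_n|^2 .
\]
\end{lemma}

\begin{proof}
The record $z_{n+1}$ is either $z_n$ or $e_{n+1}$, and in both cases
$V_{n+1}\le2|e_{n+1}|^2+2|e_{n+1}-z_n|^2$. By the parallelogram law, the right-hand
side equals $|z_n|^2+|2e_{n+1}-z_n|^2=|z_n|^2+|w_n+2\delta_n|^2$.
\end{proof}

\section{\textbf{Strong Convergence by a One-Step Recursion}}
\label{se:main}

We can now prove the main result of~\cite{CL}.

\begin{theorem}
\label{th:main}
Let $b$ be bounded, and let $b$, $\sigma$ and $\pi$ be Lipschitz. For every $N\ge1$,
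the relaxed state \eqref{fo:relaxed} and the sampled state \eqref{fo:sampled} satisfy
\[
\EE\Bigl[\max_{0\le n\le N}|X_{t_n}-\hat X_{t_n}|^2\Bigr]^{1/2}\le\frac{C}{\sqrt N}.
\]
If $K=\|b\|_\infty$ and $L$ is a Lipschitz constant for both $\bar b$ and $\sigma$, one
can take $C^2=MTe^{\lambda T}$ with
\[
\lambda=1+4L+8L^2,\qquad M=4S+4(T+8)K^2,\qquad S=\sup_{t\le T}\EE|\sigma(X_t)|^2 .
\]
\end{theorem}

\begin{remark}
The square integrability of $X_0$, which is implicit in~\cite{CL}, serves only to make
$S$ finite, and it can be dropped when $\sigma$ is bounded. It cannot be dropped in
general: if $d=1$, $b=0$ and $\sigma(x)=x$, the terminal error is $X_0$ times an
independent nonzero factor.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We apply Section~\ref{se:record} to the errors $e_n=X_{t_n}-\hat X_{t_n}$, for which
\begin{equation}
\label{fo:delta}
\delta_n=\int_{t_n}^{t_{n+1}}\bigl[\bar b(X_s)-b(\hat X_{t_n},\hat a_n)\bigr]ds
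+\int_{t_n}^{t_{n+1}}\bigl[\sigma(X_s)-\sigma(\hat X_{t_n})\bigr]dW_s .
\end{equation}
We set $r_n=\EE[V_n]+Mh$, and we show by induction that
$r_{n+1}\le(1+\lambda h)\,r_n$. Since $r_0=Mh$, we may assume that $r_n$ is finite.

\vskip 6pt\noindent\textbf{Step 1: The mean square and the mean of one step. }
For $s\in[t_n,t_{n+1}]$, the It\^o isometry gives
$\EE|X_s-X_{t_n}|^2\le2K^2h^2+2Sh\le Mh/2$, so that
\begin{equation}
\label{fo:gap}
\EE|X_s-\hat X_{t_n}|^2\le2\,\EE|e_n|^2+2\,\EE|X_s-X_{t_n}|^2\le r_n .
\end{equation}
The first integral in \eqref{fo:delta} has norm at most $2Kh$. Using the isometry and
\eqref{fo:gap} for the second one, we get
\begin{equation}
\label{fo:square}
\EE|\delta_n|^2\le8K^2h^2+2L^2h\,r_n .
\end{equation}
Next, $w_n$ is $\cF_{t_n}$-measurable and $\EE|w_n|^2\le r_n$. So the stochastic
integral does not contribute to $\EE[w_n\cdot\delta_n]$, and the action averages out by
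\eqref{fo:unbiased}. The Cauchy--Schwarz inequality and \eqref{fo:gap} then give
\begin{equation}
\label{fo:mean}
\EE[w_n\cdot\delta_n]
=\int_{t_n}^{t_{n+1}}\EE\bigl[w_n\cdot\bigl(\bar b(X_s)-\bar b(\hat X_{t_n})\bigr)\bigr]ds
\le Lh\,r_n .
\end{equation}

\vskip 6pt\noindent\textbf{Step 2: The recursion. }
We take expectations in Lemma~\ref{le:record} and insert \eqref{fo:square} and
\eqref{fo:mean}. As $32K^2h\le Mh\le r_n$, we find
\[
r_{n+1}\le r_n+4Lh\,r_n+8L^2h\,r_n+32K^2h^2\le(1+\lambda h)\,r_n .
\]
Hence $r_n\le Mh\,e^{\lambda T}=C^2/N$ for all $n\le N$. This proves the theorem,
because $\EE[\max_{n\le N}|e_n|^2]\le r_N$.
\end{proof}

For Lipschitz costs, we obtain a rate in the convergence of the expected costs noted
in~\cite{CL}.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, let $f:\RR^d\times A\to\RR$ be bounded and
Lipschitz, let $g:\RR^d\to\RR$ be Lipschitz, and set
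$\bar f(x)=\int_Af(x,a)\,\pi(x)(da)$. Then
\[
\EE\Bigl[g(\hat X_T)+h\sum_{n=0}^{N-1}f(\hat X_{t_n},\hat a_n)\Bigr]
=\EE\Bigl[g(X_T)+\int_0^T\bar f(X_s)\,ds\Bigr]+O(N^{-1/2}).
\]
\end{corollary}

\begin{proof}
Conditioning on $\cF_{t_n}$ replaces $f(\hat X_{t_n},\hat a_n)$ by
$\bar f(\hat X_{t_n})$, and $\bar f$ is Lipschitz as in \eqref{fo:lip}. It remains to
use the theorem for $g$, and \eqref{fo:gap} with $r_n\le C^2/N$ for $\bar f$.
\end{proof}

\section{\textbf{How Far Does the Same Recursion Go?}}
\label{se:discussion}

Carmona and Lauri\`ere remark that their estimate extends to other moments and to
time-dependent data. We close by checking that the recursion gives these extensions too,
and that, like the analysis of~\cite{JOZ}, it allows for unbounded drifts. The following
statement covers the first numerical example of~\cite{CL}, in which $b(x,a)=a$ and
$\pi(x)$ is Gaussian with mean $1-x$ and constant variance.

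We now let $b(t,x,a)$, $\sigma(t,x)$ and $\pi_t(x)$ be measurable, and we set
$\bar b(t,x)=\int_Ab(t,x,a)\,\pi_t(x)(da)$. The data are evaluated at time $s$ in
\eqref{fo:relaxed}, and at time $t_n$ in \eqref{fo:sampled} and in the draw of
$\hat a_n$. We write $\|\cdot\|_p$ for the norm of $L^p$.

\begin{proposition}
Let $p\ge2$ and $X_0\in L^p$. Assume that $\bar b$ and $\sigma$ are uniformly Lipschitz
in $x$ and uniformly $1/2$-H\"older in $t$, and that for some constant $K$,
\begin{equation}
\label{fo:growth}
\int_A|b(t,x,a)|^p\,\pi_t(x)(da)\le K^p(1+|x|)^p,\qquad t\in[0,T],\ x\in\RR^d.
\end{equation}
Then $\bigl\|\max_{n\le N}|X_{t_n}-\hat X_{t_n}|\bigr\|_p\le C/\sqrt N$ for a constant
$C$ independent of $N$.
\end{proposition}

\begin{proof}
The letter $c$ denotes constants independent of $n$ and $N$. We need the $L^p$ forms of
the two facts used above. First, $\sup_{t\le T}\|X_t\|_p<\infty$
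\cite[Chapter 2, Theorem 4.1]{Mao}. Second,
$\|\int_s^tH_u\,dW_u\|_p\le c\sqrt{t-s}\,\sup_{s\le u\le t}\|H_u\|_p$ for every
progressively measurable $H$ \cite[Chapter 1, Theorem 7.1]{Mao}. Together they give
$\|X_s-X_{t_n}\|_p\le c\sqrt h$ for $s\in[t_n,t_{n+1}]$.

Define $q_n$ by $q_n^p=\EE[V_n^{p/2}]+h^{p/2}$, and assume inductively that it is
finite. Since $\|e_n\|_p$ and $\sqrt h$ are at most $q_n$, we have for
$s\in[t_n,t_{n+1}]$
\[
\|\bar b(s,X_s)-\bar b(t_n,\hat X_{t_n})\|_p
+\|\sigma(s,X_s)-\sigma(t_n,\hat X_{t_n})\|_p\le c\,q_n,
\]
while \eqref{fo:growth} gives
$\|\bar b(s,X_s)\|_p+\|b(t_n,\hat X_{t_n},\hat a_n)\|_p\le c(1+q_n)$. So
\eqref{fo:delta} and \eqref{fo:unbiased} imply
\[
\|\delta_n\|_p\le ch(1+q_n)+c\sqrt h\,q_n\le c\sqrt h\,q_n,
\qquad\text{and}\qquad
\bigl\|\EE[\delta_n|\cF_{t_n}]\bigr\|_p\le ch\,q_n .
\]
Consider the vectors $\xi=(z_n,w_n)$ and $\eta=(0,2\delta_n)$ of $\RR^{2d}$, so that
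$|\xi|^2=V_n$. By Lemma~\ref{le:record} and Taylor's formula,
\[
V_{n+1}^{p/2}\le|\xi+\eta|^p\le|\xi|^p+p|\xi|^{p-2}\,\xi\cdot\eta
+c\bigl(|\xi|^{p-2}|\eta|^2+|\eta|^p\bigr).
\]
We take expectations, condition the linear term on $\cF_{t_n}$, and apply H\"older's
inequality. This yields $q_{n+1}^p\le(1+ch+ch^{p/2})\,q_n^p\le(1+ch)\,q_n^p$, and
therefore $q_N^p\le e^{cT}h^{p/2}$.
\end{proof}

The recursion also shows why the volatility has to be uncontrolled. If $\sigma$ depends
on the action, the draw contributes in general a term of order $h$ to \eqref{fo:square}
instead of $h^2$, and the sum of $N$ such terms does not vanish. Strong convergence can
then fail altogether, as was shown in~\cite{JOZ}. For instance, take $d=1$, $X_0=0$,
$b=0$ and $\sigma(x,a)=a$, and let the actions be independent fair signs, independent
of $W$. Then $\EE[\hat X_T|W]=0$ and $\EE|\hat X_T|^2=T$. Consequently, for every $N$,
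the $L^2$ distance from $\hat X_T$ to any functional of $W$ is at least $\sqrt T$.

\end{document}
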